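# Separable Thresholds Approximate Polynomial AoII Costs Within a Factor Independent of the Source and the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study push-based remote estimation of an irreducible $N$-state discrete-time Markov chain with positive self-transition probabilities. Packet delays are i.i.d. with an arbitrary distribution, a packet is preempted exactly when the source changes state, and feedback is instantaneous. The cost is the time average of a polynomially growing function of the age of incorrect information (AoII), common to all estimates, plus a transmission cost. We prove that one parameter per state suffices to come within a constant factor of the best causal policy. Each state is given a level, and a packet is sent once the penalty accumulated in the current mismatch covers a delivery price plus the resulting loss of level. The factor depends only on the growth exponent of the penalty, and not on $N$, the transition matrix, the delay distribution or the transmission cost. Thresholds indexed only by the estimate, or only by the source state, admit no such guarantee, even with a linear penalty and unit delay.

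## I. Introduction

The age of incorrect information (AoII) [1] charges a monitor for the time during which it has been continuously wrong. For a source $X_t$ and an estimate $\hat X_t$,
$$\mathrm{AoII}_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.$$
A delivered packet has two effects. It resets the AoII, and it installs an estimate that resets the AoII again whenever the source returns to it. Over a slow channel a good estimate may take very long to deliver. It must then be protected while the source keeps returning, and given up once the source has moved away.

For symmetric sources a single AoII threshold is optimal [1]. For general continuous-time sources with exponential delay, [2] obtains the optimum with one threshold for each pair of source state and estimate. These $N(N-1)$ thresholds are expensive to find. For discrete-time sources with phase-type delay, [3] and its extended version [4] therefore keep $N$ thresholds, indexed by the estimate, and optimize within that class. Fully indexed and single thresholds are compared numerically under hybrid ARQ in [5]. None of these works bounds the loss of a reduced class on general sources. This leaves open whether a family with $N$ parameters can stay near the optimum on all sources and all channels.

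We answer this question in the model of [3], for a penalty common to all estimates. Our thresholds depend on both indices, but only through a sum of two one-index terms. The rule is of the rent-or-buy type [6], and the guarantee is similar in spirit to that for Markov paging [7]. The proof borrows the use of reference states from the theory of metastability [8], and the good-$\lambda$ method from martingale theory [9].

Our contributions are the following. i) We construct a separable threshold policy whose cost is within a factor $C_d$ of the optimum, where $d$ is the growth exponent of the penalty (Theorem 1). ii) We obtain an expression for the optimal cost, up to such a factor, that involves no optimization over policies. iii) We show that neither index can be dropped (Theorem 2). The constant $C_d$ is large and has not been optimized, and we do not analyze the running time of the construction.

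### Notation

The penalty $f$ is nondecreasing, with $f(0)=0<f(1)$, and for some $d\ge1$,
$$2^{1/d}f(x)\le f(2x)\le 2^d f(x),\qquad x=1,2,\dots \tag{1}$$
This includes all nonzero polynomials of degree at most $d$ with nonnegative coefficients and no constant term. A mismatch of $x$ slots costs $F(x)=f(1)+\dots+f(x)$.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$. The letter $L$ always ranges over $1,2,4,\dots$. From (1),
$$F(2x)\ge 2F(x),\quad F(x)\le xf(x)\lesssim F(x),\quad F(rx)\lesssim r^{d+1}F(x),$$
$$\sum_{L\le x}f(L)\lesssim f(x),\qquad \sum_{L\le x}F(L)\lesssim F(x),$$
for positive integers $r,x$. We use these facts freely. Finally, $\mathbb P_i$ and $\mathbb E_i$ refer to the chain started in $i$, and $\sigma_j=\min\{t\ge1:X_t=j\}$.

## II. Anchors and Rounds of a Marked Markov Chain

Let $X_t$ be an irreducible finite chain with all $q_{ii}>0$. Each state has a price $b_i>0$ and a probability $\eta_i\in(0,1]$. A slot $t$ with $X_{t-1}=X_t=i$ is independently marked as an *opportunity* at $i$ with probability $\eta_i$.

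Choose $C_0\ge1$, depending only on $d$, with $F(x+y+z)\le C_0(F(x)+F(y)+F(z))$. Put $\delta=1/(32C_0)$. A parameter $\beta\in(0,\delta]$ will be fixed at the end of Section VI.

### A. Anchors

At scale $L$, an opportunity at $i$ is *cheap* if $b_i\le F(L)$. An interval is *barren* if it has no cheap opportunity. A state is *dense* in an interval if it is visited in every $L$ consecutive slots of that interval.

**Definition 1.** The pair $(k,L)$ is a *hub* if, with $\mathbb P_k$-probability at least $1-\delta$, the interval $(0,7L]$ is barren and $k$ is dense in it.

There are finitely many hubs, since every opportunity is cheap for large $L$. Scan them in nonincreasing order of $L$. Keep $(k,L)$ unless $\mathbb P_k(\sigma_{k'}\le 3L')\ge1/4$ for some previously kept $(k',L')$. A state $k$ is kept at most once, and is then called an *anchor* with scale $L_k$. By construction, every hub $(j,L)$ has an anchor $k$ with
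$$L_k\ge L,\qquad \mathbb P_j(\sigma_k\le 3L_k)\ge 1/4. \tag{2}$$
The *neighborhood* of an anchor is $\mathcal N_k=\{i:\mathbb P_k(\sigma_i\le L_k)\ge1/2\}$, and it contains $k$. States in the neighborhoods of other anchors are *foreign* to $k$. Whenever an anchor $k$ is fixed, we work at scale $L=L_k$.

**Lemma 1.** i) If $i\in\mathcal N_k$, then with $\mathbb P_i$-probability at least $1-2\delta$ the interval $(0,6L]$ is barren and $k$ is dense in it.

ii) If $i$ is foreign, then $\mathbb P_i(\sigma_k\le2L)<1/2$, and with probability at least $1/3$ the chain avoids $\mathcal N_k$ during $(0,L]$. In particular, the neighborhoods are disjoint.

*Proof.* From $k$, the chain reaches $i\in\mathcal N_k$ within $L$ slots with probability at least $1/2$. A subsequent failure of the event in i) violates the event in Definition 1. This proves i).

Now let $i\in\mathcal N_{k'}$ with $k'\neq k$, and suppose $\mathbb P_i(\sigma_k\le2L_k)\ge1/2$. Then $\mathbb P_{k'}(\sigma_k\le L_{k'}+2L_k)\ge1/4$. If $k$ was kept first, this would have excluded $k'$. If $k'$ was kept first, then $\mathbb P_{k'}(\sigma_k\le3L_{k'})\ge1/4$, and the hub property of $k'$ gives $\mathbb P_k(\sigma_{k'}>L_{k'})\le4\delta$. This would have excluded $k$. Hence $\mathbb P_i(\sigma_k\le 2L)<1/2$. By i), the probability of visiting $\mathcal N_k$ in $(0,L]$ is then at most $1/(2-4\delta)\le2/3$. ∎

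### B. Rounds

The first *round* of $k$ starts at the first visit to $k$. A round starting at $t_0$ ends at the first visit to $k$ at a time $t_1\ge t_0+4L$, and the next round starts there. The round consists of the slots $(t_0,t_1]$. Rounds are i.i.d., and we denote their number per slot by $\nu_k$.

Let $g$ be the length of the longest run of slots outside $\mathcal N_k$ in a round, and define
$$\Lambda_k(a)=\mathbb E\min\{F(g),a\}.$$

**Lemma 2.** i) A round contains a cheap opportunity with probability at most $\delta$. It contains a cheap opportunity or a foreign state with probability at most $3\delta$. For $a\ge F(L)$,
$$F(L)\,\mathbb P(\text{the round contains a foreign state})\le3\Lambda_k(a). \tag{3}$$

ii) Let $w\ge0$ vanish outside $\mathcal N_k$, and let $Z$ be the maximum of $w(X_t)$ over the opportunities of a round, or $0$ if there are none. At any stopping time in a round, the maximum over its remaining opportunities has conditional mean at most $3\mathbb EZ$.

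*Proof.* i) Outside an event of probability $\delta$, the round is barren and ends within $5L$ slots. A foreign visit in the first $5L$ slots has probability at most $2\delta$, because with probability at least $1/2$ it is followed by $2L$ slots without $k$. After any foreign visit, $g\ge L$ with probability at least $1/3$, which gives (3).

ii) Advancing to the next visit to $\mathcal N_k$ loses no relevant opportunity, so assume that the current state is $i\in\mathcal N_k$. Split the rest of the round at the next visit to $k$. The later part is contained in a fresh round started there, and contributes at most $\mathbb EZ$. The earlier part contributes at most $2\mathbb EZ$. Indeed, with probability at least $1/2$ a round reaches $i$ within $L$ slots, and it then contains a fresh path from $i$ to $k$. ∎

### C. Members

The *core* of a round is $[t_0,t_0+\zeta)$, where $\zeta$ is the minimum of $4L$ and the time to the first cheap opportunity or foreign state. A core contains no other anchor, so the cores of all rounds of all anchors are disjoint.

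The *silent cost* of $j$ on an interval is the sum of $F(\text{length})$ over its maximal $j$-free runs. Let $u_j$ be the expected silent cost of $j$ on a core of $k$. Call $j$ a *member* of $k$ if $u_j\le\beta F(L)$, and put $\bar u_k=2\beta F(L)$. A member satisfies $\mathbb P_k(\sigma_j>L)\le\beta+3\delta$, so it lies in $\mathcal N_k$. Different anchors therefore have disjoint sets of members.

The next lemma says that the long absences of all members are controlled by the single function $\Lambda_k$.

**Lemma 3.** Let a member $j$ be visited at a stopping time $t\in[t_0,t_1)$, and let $a\ge 0$. The sum of $\min\{F(\text{length}),a\}$ over the maximal $j$-free runs that begin in $(t,t_1]$ has conditional mean $\lesssim u_j+\Lambda_k(a)$.

*Proof.* For the chain started in $i\in\mathcal N_k$, let $H_i$ be the mean of the same sum over the runs that begin in $[0,L]$. Let $H=\max_iH_i<\infty$. Let $\zeta'$ be the minimum of $2L$ and the time to the first cheap opportunity or foreign state. Let $\zeta'+g'$ be the first time, from $\zeta'$ on, at which the chain is in $\mathcal N_k$.

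With probability at least $1/2-3\delta\ge1/4$, a round reaches $i$ within $L$ slots and inside its core. The strong Markov property then gives
$$\mathbb E_i[\text{silent cost of } j \text{ on }[0,\zeta')]\le4u_j,$$
$$\mathbb E_i\min\{F(g'),a\}\le4\Lambda_k(a),\qquad \mathbb P_i(\zeta'<2L)\le12\delta .$$
Let $E$ be the event that $\zeta'<2L$ or that $[0,\zeta')$ contains $L$ consecutive slots without $j$. Then $\mathbb P_i(E)\le12\delta+4\beta\le16\delta$.

Outside $E$, all runs counted in $H_i$ lie in $[0,\zeta')$. On $E$, cut the runs at $\zeta'$ and at $\zeta'+g'$, so that each has at most three pieces. The pieces after the second cut have conditional mean total at most $H$. Thus
$$H\le C_0\big(4u_j+4\Lambda_k(a)+16\delta H\big),$$
and $H\lesssim u_j+\Lambda_k(a)$ by the choice of $\delta$.

Finally, let $s_1=t$, and let $s_{r+1}$ be the first visit to $j$ at or after $s_r+L$. The runs beginning in $(s_r,s_r+L]$ contribute at most $H$ in the mean. By Lemma 1, after each $s_r$ the round ends within $5L$ slots with probability at least $1/2$. So the expected number of $r$ with $s_r<t_1$ is at most $10$. ∎

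## III. System Model

The source is an irreducible Markov chain on $N\ge2$ states, with transition probabilities $q_{ij}$, all $q_{ii}>0$, and stationary law $\pi$. The monitor holds the last delivered value, the transmitter has instantaneous feedback, and the system starts in sync.

When $X_t=i\ne\hat X_t$ and the channel is idle, the transmitter may start an *attempt*. The attempt draws an independent delay $D$ from an arbitrary distribution on $\{1,2,\dots\}$. Let $Y$ be the time until the source leaves $i$. The attempt occupies $\xi=\min\{D,Y\}$ slots. If $D<Y$, it succeeds and $\hat X_{t+D}=i$. Otherwise it is preempted. As in [3], [4], there is no other preemption.

For $\lambda\ge0$, the cost of a policy $\phi$ is
$$J(\phi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(f(\mathrm{AoII}_t)+\lambda\mathbf 1\{\text{an attempt occupies slot }t\}\big).$$
Let $J^*$ be the infimum over all causal policies, including randomized and history-dependent ones.

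An attempt in state $i$ succeeds with probability $S_i=\mathbb E[q_{ii}^D]$. We define the delivery price
$$p_i=\mathbb E_i[\lambda\xi+F(\xi)]/S_i .$$

**Definition 2.** The *separable policy* $\phi_{\boldsymbol a}$, with multiplier $K$ and levels $a_1,\dots,a_N$, starts an attempt at an idle slot with $X_t=i\neq j=\hat X_t$ if and only if
$$F(\mathrm{AoII}_t)\ \ge\ Kp_i+a_j-a_i. \tag{4}$$

**Theorem 1.** For every $d\ge1$ there are constants $K$ and $C_d$, depending only on $d$, with the following property. For every source, delay distribution and $\lambda$ as above, and every penalty satisfying (1), the levels constructed in Section V give
$$J(\phi_{\boldsymbol a})\le C_d\,J^*.$$
Moreover, $B/C_d\le J^*\le C_dB$ for the quantity $B$ in (7).

Two consequences are immediate. For estimation-dependent penalties with $f\le f_j\le\kappa f$, the same policy is within $\kappa C_d$ of optimal. Also, let $A^*$ be the least average penalty achievable when at most a fraction $\alpha>0$ of the slots carry transmissions. Taking $\lambda=A^*/\alpha$ gives a separable policy with penalty at most $2C_dA^*$ and transmission fraction at most $2C_d\alpha$.

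In the proof we set $K=2/\beta^2$. Implied constants never depend on $\beta$ or $K$.

## IV. Virtual-Time Formulation

We first transfer every policy to the marked chain of Section II. Let $m_i=\mathbb E_i\xi=(1-S_i)/(1-q_{ii})$, and take
$$\eta_i=S_i/(q_{ii}m_i),\qquad b_i=Kp_i .$$
Here $\eta_i\le1$, because $S_i\le q_{ii}$ and $m_i\ge1$.

A *virtual attempt* lasts until the first opportunity, which is a success, or the first state change, which is a failure. Its duration $\xi'$ is geometric with parameter $1-q_{ii}+q_{ii}\eta_i=1/m_i$. It therefore has the same mean duration and the same success probability as a real attempt.

The probabilities of failing after exactly $y$ slots are $\mathbb P(Y=y)\mathbb P(D\ge y)$ and $\mathbb P(Y=y)(1-\eta_i)^{y-1}$, respectively. Both measures have mass $1-S_i$ and are dominated by the law of $Y$, so they share mass at least $1-2S_i$. We can thus couple the two attempts so that they have the same outcome and next state, and so that a failure with $\xi\ne\xi'$ has probability at most $S_i$. Call such a failure a *slip*. A slip is never more likely than a success, so among the attempts started from any stopping time on,
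$$\mathbb P(r\text{ slips occur before the first success})\le2^{-r}. \tag{5}$$

Divide the operation of a policy into *steps*, each an idle slot or an attempt. Run these steps on the marked chain. After each virtual attempt, draw its real duration from the coupling and report it to the policy. The reported history has the law of the real system. In virtual time we obtain a causal policy whose estimate changes only at opportunities. The coupling is used only in the analysis, and (4) always refers to the real AoII.

It suffices to compare with policies that regenerate with finite mean cycle length and cost. To see this, follow any $\phi$ with $J(\phi)<\infty$ for $T$ slots. Then transmit whenever possible until the system is in sync at its initial state, and restart. The added time has a geometric tail, and the added mean cost is $O(1+\mathbb Ef(\mathrm{AoII}_T))$, uniformly in $T$. This is bounded for infinitely many $T$, so the resulting cost is at most $J(\phi)+o(1)$. Separable policies also regenerate, since their thresholds are finite.

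A cycle has the same mean length in real and virtual time. We may therefore use *rate* for the long-run expected amount per slot in either clock. Other long-run averages are taken along a common subsequence if necessary.

**Lemma 4.** Let $W$ and $W'$ be the penalty rates of such a policy $\phi$ in real and virtual time. Let $\bar p$ be the rate of $p_i$ summed over its deliveries. Then its transmission cost is at most $\bar p$, and $\bar p\le J(\phi)$. The rate of $F(\xi)+F(\xi')$ over its attempts is $\lesssim\bar p$, and
$$W\lesssim W'+\bar p,\qquad W'\lesssim W+\bar p .$$

*Proof.* By the definition of $p_i$, $\bar p$ is the rate of $\lambda\xi+F(\xi)$ over attempts. The penalty during an attempt is at least $F(\xi)$, so $\bar p\le J(\phi)$. The linear interpolation of $F$ is convex and $\xi'$ is geometric, so $\mathbb E_iF(\xi')\lesssim F(m_i)\le\mathbb E_iF(\xi)$.

Let $U,U'\ge1$ be the real and virtual lengths of an out-of-sync interval, and fix an integer $r\ge2$. Suppose that $U>4L$, that $U'\le L$, and that all its attempts have $\xi\le L/r$. The steps that start after its $L$th real slot cover at least $3L-L/r$ real slots. Idle slots and failures other than slips cover at most $L$ of these, and a success covers at most $L/r$. So at least $r$ of these steps are slips. Writing $R(\cdot)$ for the rate of intervals with a given property, (5) gives
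$$R(U>4L)\le2^{-r}R(U>L)+R(U'>L)+R(\text{some }\xi>L/r).$$
Multiply by $F(4L)\lesssim F(L)$ and sum over $L$ up to a finite limit. For $r$ large in terms of $d$, the first term on the right is absorbed by the left side, apart from the scales $L=1,2$. Those scales cost $\lesssim f(1)\le F(U')$ per interval. Removing the limit gives $W\lesssim W'+\bar p$. The other inequality follows by exchanging the clocks. ∎

Time is virtual in Sections V and VI unless stated otherwise.

## V. Calculation of the Policy Parameters

Fix an anchor $k$ and a cutoff $\theta$ among the values $u_j$ of its members. Members with $u_j\le\theta$ are called *targets*. Given levels for the members, define
$$G(a)=\mathbb E\max\,(a_i-b_i-a)^+,$$
where the maximum is over the opportunities at members $i$ in one round. We give all targets a common top level $a^\theta$, and require
$$G(a_j)=Ku_j\ \text{ for the other members},\qquad G(0)=K\bar u_k. \tag{6}$$

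These equations can be solved one at a time. Place the targets at an arbitrary common level, and then place the other members in increasing order of $u_j$. The function $G$ formed from the members already placed is continuous, strictly decreasing where positive, and unbounded as $a\to-\infty$. So the next level is uniquely determined. It is no higher than the earlier levels, and hence does not disturb their equations. Finally, translate all levels so that $G(0)=K\bar u_k$.

The function $G$ is $1$-Lipschitz and $G(a^\theta)=0$. Hence every member has $a_j\ge K\bar u_k/2\ge2F(L_k)$.

Define
$$J_k=\min\Big\{\bar u_k,\ \min_\theta\big(\theta+\Lambda_k(a^\theta)\big)\Big\}.$$
The anchor is *active* if $J_k<\bar u_k$. Members of an active anchor receive the levels of a minimizing $\theta$. All other states receive level $0$. This defines $\phi_{\boldsymbol a}$.

To define $B$, let $n\ge8$ be an integer depending only on $d$, chosen in Section VI. Put
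$$\psi_L(x)=\min_j\mathbb P_x\big((0,nL]\text{ is barren and }j\text{ is not dense in it}\big),$$
with both notions taken at scale $L$. Then
$$B=f(1)\sum_i\pi_i(1-q_{ii})+\sum_Lf(L)\sum_x\pi_x\psi_L(x)+\sum_k\nu_kJ_k. \tag{7}$$

## VI. Calculation of the Cost Bounds

### A. Lower Bound for All Policies

**Lemma 5.** $B\lesssim K^2J^*$.

*Proof.* Fix a regenerative policy $\phi$. Let $\hat J=W'+K\bar p$ be its rate of virtual penalties and prices $b_i$. By Lemma 4, $\hat J\lesssim KJ(\phi)$. We bound the three terms of (7) in turn.

*a) State changes.* When the source changes state, one of the two adjacent slots is out of sync. So the first term is at most $2\hat J$.

*b) Barren windows.* Given the past at slot $t$, with probability at least $\psi_L(X_t)$ the window $(t,t+nL]$ is barren and $\hat X_t$ is not dense in it. The window then contains a delivery with $b_i>F(L)$, or meets an out-of-sync interval of length $U'\ge L$. A delivery lies in $nL$ windows, and such an interval meets at most $(n+1)U'$ windows. Since
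$$\sum_{L:F(L)<b_i}Lf(L)\lesssim b_i,\qquad \sum_{L\le U'}U'f(L)\lesssim F(U'),$$
the second term is $\lesssim\hat J$.

*c) Anchors.* Let $\Gamma_k$ be the total rate of three costs: penalties and prices in the cores of $k$, penalties while a member of $k$ is the estimate, and prices of delivered members of $k$. By disjointness, $\sum_k\Gamma_k\le2\hat J$. It suffices to prove $\nu_kJ_k\lesssim K\Gamma_k$.

Write $\langle Z\rangle$ for the rate of a quantity $Z$ summed over the rounds of $k$. For a round that starts with estimate $j$, let $v=u_j$ if $j$ is a member, and $v=\bar u_k$ otherwise. In both cases $v\le2u_j$. In the core, the policy either pays at least the silent cost of $j$, or pays a price above $F(L)$. The silent cost is at most $F(4L)\lesssim F(L)$. Therefore
$$\langle v\rangle\lesssim\Gamma_k. \tag{8}$$
If no member has $u_j<J_k/2$, then $v\ge J_k/2$ always, and we are done.

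Otherwise, let $\theta$ be the largest member value $u_j$ below $J_k/2$. For the rest of this proof use the levels of this $\theta$, with level $0$ for all nonmembers of $k$. By the definition of $J_k$, we have $\Lambda_k(a^\theta)\ge J_k/2$.

Say that a round has a *drop* if it starts with a member and holds a nonmember at some later slot. Let $a$ and $a'$ be the levels of the estimate at its start and end, and let $b$ be the total price of the members delivered in it. Considering the last delivery gives
$$a'-a\le b+\max(a_i-b_i-a)^++\mathbf 1_{\rm drop}\Big(\max_{\text{after the drop}}(a_i-b_i)^+-a\Big),$$
with maxima over opportunities at members. The left side telescopes over rounds. Using $G(a)\le Kv$ and Lemma 2 ii),
$$\langle a\mathbf 1_{\rm drop}\rangle\le\Gamma_k+K\langle v\rangle+3K\bar u_k\langle\mathbf 1_{\rm drop}\rangle. \tag{9}$$

By Lemma 2, a cheap opportunity at a member follows the drop within the same round with probability at most $3\delta\le1/2$. If there is none, then either a member is delivered at a price above $F(L)\ge\bar u_k$, or the next round has $v=\bar u_k$. Thus $\bar u_k\langle\mathbf 1_{\rm drop}\rangle\le2(\Gamma_k+\langle v\rangle)$. With (8) and (9), this gives $\langle a\mathbf 1_{\rm drop}\rangle\lesssim K\Gamma_k$.

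A round that starts with a target either has a drop, or pays at least $F(g)$ while holding members. So its penalty while holding members, plus $a\mathbf 1_{\rm drop}$, has conditional mean at least $\Lambda_k(a^\theta)\ge J_k/2$. Every other round has $v\ge J_k/2$. Summing over rounds proves $\nu_kJ_k\lesssim K\Gamma_k$. ∎

### B. Upper Bound for the Separable Policy

From now on, $W$, $W'$ and $\bar p$ refer to $\phi_{\boldsymbol a}$, and all are finite. The *level* at a slot is the level of its estimate.

**Lemma 6.** $W'\lesssim B/\beta+\beta W$.

*Proof.* *a) Balance of levels.* By (4), a delivery that replaces $j$ by $i$ ends an interval whose real penalty is at least $b_i+a_j-a_i$. Level changes telescope, so increases and decreases have the same rate. Let $I_k$ be the rate of level increases caused by deliveries of members of $k$. Then
$$K\bar p\le W,\qquad \sum_kI_k\le W. \tag{10}$$

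Consider a round of an active anchor $k$ that starts at level $a$. After an opportunity at a member $i$, the level is at least $a_i-b_i$. Indeed, at any lower level the right side of (4) is negative, so the policy is transmitting. Until a foreign state is visited, only members of $k$ can raise the level. By Lemma 2, the opportunities after the first foreign visit contribute at most $9\delta G(a)\le G(a)/2$ to $G(a)$. Hence
$$\langle G(a)\rangle\le2I_k. \tag{11}$$

Let $V_t$ be the virtual AoII, and let $\ell_j$ be the least $L$ with $F(L)\ge a_j$. A slot with estimate $j$ is *early* if $V_t<(n+5)\ell_j$, and *late* otherwise. Let $W_e$ be the penalty rate of the early slots.

*b) Late slots.* Let $z_L$ be the fraction of slots with $V_t\ge(n+5)L$ and level at most $F(L)$. Let $y_L$ be the fraction with $V_t\ge L$. For a constant $C_1$ that depends on $d$ but not on $n$,
$$W'\le W_e+C_1n^d\sum_Lf(L)z_L,\qquad \sum_Lf(L)y_L\le C_1W'. \tag{12}$$

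Suppose that slot $t+nL$ is counted in $z_L$. Then $V_t\ge5L$, and the level at $t$ is at most $F(L)$. Let $A$ be the real AoII at the start of the step containing $t$.

First suppose $A<2L$. Let $h_L$ be the fraction of slots $t$ for which $[t-4L,t]$ meets an attempt with $\xi'>L/n$. If there is no such attempt, the complete steps in this window that precede the current step cover at least $3L$ slots. Those that are not slips cover fewer than $2L$, so there are at least $n$ slips and no success. Since $V_{t-4L}\ge L$, (5) shows that this case contributes at most $h_L+2^{-n}y_L$.

Now suppose $A\ge2L$. Then $F(A)\ge2F(L)$, so (4) holds in every state with $b_i\le F(L)$ until the interval ends. Hence $(t,t+nL]$ must be barren. Let $x=X_t$, and let $j$ attain $\psi_L(x)$. The window is barren with $j$ not dense with probability $\psi_L(x)$. For the probability that it is barren with $j$ dense, there are two cases.

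- If $(j,L)$ is not a hub, this probability is at most $(1-\delta)^{\lfloor n/8\rfloor}$. To see this, apply the Markov property at the first visit to $j$ in each block of $8L$ slots.
- If $(j,L)$ is a hub, it is at most $\mathbb P_x(\sigma_j\le L)\le4\mathbb P_x(\sigma_k\le4L_k)$, where $k$ is the anchor given by (2).

Let $e_k$ be the fraction of slots that have level at most $F(L_k)$ and are followed by a visit to $k$ within $4L_k$ slots. We have shown that
$$z_L\le\big(2^{-n}+(1-\delta)^{\lfloor n/8\rfloor}\big)y_L+h_L+\sum_x\pi_x\psi_L(x)+4\sum_{k:L_k\ge L}e_k .$$
We now fix $n$ so that $C_1^2n^d\big(2^{-n}+(1-\delta)^{\lfloor n/8\rfloor}\big)\le1/2$. The terms in $y_L$ are then absorbed in (12).

An attempt with $\xi'>L/n$ meets at most $5n\xi'$ windows. Lemma 4 therefore gives $\sum_Lf(L)h_L\lesssim\bar p\le W/K$. Consequently,
$$W'\lesssim W_e+B+W/K+\sum_kf(L_k)e_k. \tag{13}$$

*c) Low levels near an anchor.* Fix $k$, with $L=L_k$. Assign each slot counted in $e_k$ to the round whose interval $[t_0,t_1)$ contains the next visit to $k$, and call that round *exposed*. The assigned slots lie in $[t_0-4L,t_0+4L)$. Hence
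$$f(L)e_k\lesssim F(L)\langle\mathbf 1_{\rm exposed}\rangle .$$
If $k$ is not active, the right side is at most $\nu_kF(L)=\nu_kJ_k/(2\beta)$.

Let $k$ be active, and let $a'$ be the level at the end of an exposed round. If $a'\le K\beta F(L)$, then the next round starts with
$$G(a')\ge G(0)-a'\ge K\beta F(L).$$
Otherwise the level has risen by at least $K\beta F(L)/2$ during this round and the previous one. Either one of these two rounds contains a foreign state, or the rise is due to members of $k$. By (11) and (3),
$$F(L)\langle\mathbf 1_{\rm exposed}\rangle\le\frac{2I_k+4I_k}{K\beta}+6\nu_k\Lambda_k(a^\theta).$$
Here $\Lambda_k(a^\theta)\le J_k$ and $1/(K\beta)=\beta/2$. Summing over anchors and using (10),
$$\sum_kf(L_k)e_k\lesssim B/\beta+\beta W. \tag{14}$$

*d) Early slots.* At level $0$, the early slots of an out-of-sync interval cost $\lesssim f(1)$. Each interval begins with a state change, so their total rate is $\lesssim B$.

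Now let the estimate $j$ be a member of an active anchor $k$. Then $F(\ell_j)\lesssim a_j\le a^\theta$. The early slots of an interval thus cost $\lesssim\min\{F(U'),a^\theta\}$, and the interval is an initial part of a $j$-free run.

Let $\omega_j$ be the rate of rounds of $k$ that start with estimate $j$, and let $\mu_j$ be the rate of deliveries of $j$. Apply Lemma 3 at each such delivery, and at the first visit to $j$ in each such round. The early penalty rate with estimate $j$ is then
$$\lesssim(\omega_j+\mu_j)\big(u_j+\Lambda_k(a^\theta)\big).$$

By Lemma 1, after a delivery of $j$ the next round start is reached without a cheap opportunity with probability at least $1/2$. In that event, $j$ is either kept until that round starts, or replaced at a price above $F(L_k)$. If $\mu_j'$ is the rate of such replacements, then $\mu_j\le2(\omega_j+\mu_j')$.

By (6) and the activity of $k$,
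$$u_j+\Lambda_k(a^\theta)\le\min\big\{J_k+G(a_j)/K,\ 3\beta F(L_k)\big\}.$$
Use the first bound with $\omega_j$ and the second with $\mu'_j$. Then (10) and (11) give
$$W_e\lesssim B+\sum_k\big(\nu_kJ_k+I_k/K\big)+\beta K\bar p\lesssim B+\beta W .$$
Together with (13) and (14), this proves the lemma. ∎

*Proof of Theorem 1.* Lemma 4, Lemma 6 and (10) give
$$W\le C_2\big(B/\beta+\beta W\big),$$
where $C_2$ depends only on $d$. Choose $\beta=\min\{\delta,1/(2C_2)\}$, which also fixes $K$. Then
$$J^*\le J(\phi_{\boldsymbol a})\le W+\bar p\le2W\le4C_2B/\beta .$$
Lemma 5 bounds $B$ by a multiple of $J^*$ that depends only on $d$. Both claims follow. ∎

## VII. Comparison with One-Index Policies

We compare (4) with the two classes that keep only one index. A *source-based* policy transmits when $\mathrm{AoII}_t\ge\tau_{X_t}$. An *estimation-based* policy, as in [3], transmits when $\mathrm{AoII}_t\ge\tau_{\hat X_t}$. Infinite thresholds are allowed.

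**Theorem 2.** Let $D\equiv1$ and $f(x)=x$.

i) There are instances with $N\to\infty$ on which every source-based policy costs $\Omega(\sqrt N)\,J^*$.

ii) The ratio of the best estimation-based cost to $J^*$ is unbounded over instances with $N=6$.

*Proof.* The source has two identical clusters, each with a center and $M$ leaves. In every slot it jumps, with probability $\varepsilon$, to a uniform leaf of the other cluster. Otherwise it moves within its cluster as follows. The center stays with probability $s_0$, and otherwise moves to a uniform leaf. A leaf stays with probability $s_1$, moves to the center with probability $h$, and otherwise moves to a uniform other leaf. An attempt succeeds exactly when the source stays. Below, $m\to\infty$.

i) Take $M=m^2$, $h=1/2$, $s_1=1/m$, $s_0=4^{-m^2}$, $\varepsilon=s_0/m$ and $\lambda=0$. Call a slot *locked* if the estimate is the center of the current cluster.

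Consider the policy that transmits whenever it is unlocked and out of sync. It locks at rate $\Omega(s_0)$ and unlocks at rate $\varepsilon$, so a fraction $O(1/m)$ of its slots are unlocked. The mean time to synchronization is $O(m)$ from any slot, and $O(1)$ from a locked slot. The average AoII equals the average time to synchronization, so $J^*=O(1)$.

Under any policy, the probability of locking is at most $s_0+\varepsilon$ per slot, and that of unlocking is at least $\varepsilon$. So the unlocked fraction is at least $1/(m+2)$. From an unlocked slot, with probability $\Omega(1)$, the source first changes state and the next $m^2$ slots contain no jump, no delivery of a center and no move onto the estimate. If all leaf thresholds exceed $m^2$, the next slot then belongs to an out-of-sync interval of length at least $m^2$. The cost is $\Omega(m)$.

Suppose instead that some leaf has threshold at most $m^2$. From a locked slot in its cluster, the source can remain among the leaves for $m^2$ slots, move to that leaf and stay there. This unlocks the system and has probability at least $3^{-m^2}m^{-O(1)}$. Since $s_0=4^{-m^2}$, only a fraction $o(1)$ of all slots are locked in that cluster. At least $1/2-o(1)$ of the slots are therefore unlocked. From each of them, the next $m$ slots are out of sync with probability $\Omega(1)$. The cost is again $\Omega(m)$, and $N=2m^2+2$.

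ii) Take $M=2$, $h=1/m$, $s_0=1/2$, $s_1=\varepsilon=m^{-2}$ and $\lambda=m^3$. Transmitting only at the centers synchronizes in mean time $O(m)$ and uses $O(1)$ attempts per jump. Hence $J^*=O(m+\varepsilon\lambda)=O(m)$.

Under an estimation-based policy, at least every second jump enters a cluster that does not contain the estimate. Unless another jump intervenes, the first attempt then starts after a number $t_0$ of slots that is known at the jump. If $t_0>m^2$, the penalty is $\Omega(m^4)$ with probability $\Omega(1)$. Otherwise, with probability $\Omega(1)$ there is no jump up to $t_0+m$ and the source alternates between its two leaves throughout $[t_0,t_0+m]$. The failed attempts then cost at least $\lambda m=m^4$. In both cases the average cost is $\Omega(\varepsilon m^4)=\Omega(m^2)$. ∎

## References

[1] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, pp. 2215–2228, 2020.

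[2] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592, 2024.

[3] I. Cosandal, S. Ulukus, and N. Akar, "Semi-Markov decision process framework for age of incorrect information minimization," arXiv:2512.04077, 2025.

[4] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010, 2026.

[5] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

[6] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, pp. 79–119, 1988.

[7] A. R. Karlin, S. J. Phillips, and P. Raghavan, "Markov paging," in *Proc. IEEE FOCS*, 1992.

[8] A. Bovier and F. den Hollander, *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

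[9] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.
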